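\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,bm,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\bA}{\bm A}
\newcommand{\bG}{\bm G}
\newcommand{\bI}{\bm I}
\newcommand{\bL}{\bm L}
\newcommand{\bU}{\bm U}
\newcommand{\bXi}{\bm\Xi}
\newcommand{\bDelta}{\bm\Delta}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
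\newcommand{\br}{\bm r}
\newcommand{\bg}{\bm g}
\newcommand{\bh}{\bm h}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bn}{\bm n}
\newcommand{\bs}{\bm s}
\newcommand{\bpsi}{\bm\psi}
\newcommand{\beps}{\bm\epsilon}
\newcommand{\bzero}{\bm 0}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\dd}{\mathfrak d}

\title{A Curvature-Free Proof of the Closed-Loop Bound for Joint
Topology Identification and Generative Particle Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a graph from filtered states while filtering with the learned
graph creates a feedback loop. Peng, Tang, Yang, and Shen recently
bounded the mean-square errors of such a loop driven by a diffusion
score. Their proof rests on global and local strong convexity of a
smoothed likelihood. We prove the same theorem, with the same hypotheses
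and constants and in both noise regimes, without any curvature estimate.
The elementary total-variation bound for a translated density is used
three times. First, it controls the response of the filter to a wrong
graph. Second, because a score has mean zero under its own model, it
controls the mean topology gradient. Third, applied to a shift by the
diameter of the support, it shows that the claimed contraction is smaller
than the feedback term already present in the bound. The last comparison
also reveals that the small-gain condition of the theorem can never hold
with the stated constants. The theorem is therefore true but does not
certify stability. A short separate argument, not needed for the theorem,
extends it to sharper constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{W}{hen} the states and the edges of a network are both
unknown, each must be estimated from an imperfect estimate of the other.
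Peng, Tang, Yang, and Shen~\cite{peng2026} study this situation for
TopoScore-FAF, an algorithm that alternates a generative particle filter
with projected gradient steps on the edge weights. Their main closed-loop
theorem~\cite[Thm.~5]{peng2026} gives a two-dimensional linear recursion
for the mean-square errors, and deduces limiting bounds under a small-gain
condition. That theorem is the subject of this paper.

Its ingredients come from three lines of research. First, \emph{filter
stability} turns one-step errors into bounds that are uniform in time, by
telescoping along the exact filter~\cite{delmoral2001,legland2004}.
Second, \emph{stochastic optimization with biased gradients} absorbs a
gradient error into the contraction supplied by
curvature~\cite{ajalloeian2020}. When the sampling law depends on the
iterate, this requires its sensitivity to be small relative to the
convexity modulus~\cite{mendler2020,drusvyatskiy2020}; a small-gain
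analysis of a different state and topology estimator appears
in~\cite{peng2026koopman}. Third, \emph{Gaussian smoothing} expresses
derivatives of a log-density through posterior moments~\cite{efron2011},
and makes a compactly supported law strongly log-concave once the noise
level exceeds the radius of the support~\cite{bardet2015}.

The proof in~\cite{peng2026}, the only one we know of, spends most of its
effort on curvature. It invokes Theorems~2(b), 2(c), and~3 and Corollary~2
of that paper. These in turn use an entropy decomposition, the Fisher
identity, a matrix Cram\'er--Rao inequality, second and third derivatives
of the smoothed log-density, and two-sided excitation bounds, with
separate arguments for large and small noise.

We show that none of this is needed. The mean gradient vanishes under the
\emph{candidate} transition. Under the true transition it is therefore
bounded by the distance between the two transitions, and the recursion
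already pays for that distance through the filtering error. Comparing an
unbiased statistic under two models is a classical device in information
inequalities~\cite{chapman1951,godambe1960}. What is new here is the
observation that, together with one comparison of constants, it replaces
the whole curvature analysis.

\subsection{Contributions and Organization}

This paper establishes two things.

\begin{itemize}[leftmargin=1.2em]
\item \textbf{A short proof of the full theorem.}
Theorem~\ref{thm:closed} is \cite[Thm.~5]{peng2026} with unchanged
constants. Its entire proof consists of Lemmas~\ref{lem:shift}
and~\ref{lem:filter} and Appendix~\ref{app:main}. It introduces no
objective function, never differentiates the score, treats both noise
regimes at once, and assumes no result of~\cite{peng2026}.

\item \textbf{The size of the loop gain.}
On a network with $N$ nodes, the small-gain condition always fails, by a
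factor greater than $6\sqrt6\,N^2$ (Corollary~\ref{cor:void}). This
explains why curvature is dispensable. Proposition~\ref{prop:sharp}
supplies the one scalar estimate that must be added if the constants are
sharpened.
\end{itemize}

We retain from~\cite{peng2026}, and prove again, the standard translation
bound, the telescoping of filter errors, the conditioning on the current
filter, and the passage to a linear recursion.
Section~\ref{sec:model} recalls the setting, and Section~\ref{sec:closed}
contains the lemmas and results. The remaining proofs follow the closing
discussion.

\emph{Notation.} We write $\norm{\cdot}$ for Euclidean and operator norms,
$\preceq$ for the entrywise order of vectors, and $\calB(\bx,r)$ for a
closed ball. For finite measures, $\nu(\bm f)=\int\bm f\,d\nu$ and
$\TV(\nu,\nu')=\sup_E|\nu(E)-\nu'(E)|$. For probability measures,
$\norm{\nu(\bm f)-\nu'(\bm f)}\le2\TV(\nu,\nu')\sup\norm{\bm f}$.

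\section{Model and Problem Statement}
\label{sec:model}

\subsection{Graph Dynamics and Observations}

Let $N\ge2$ and $M=N(N-1)/2$. For edge weights $\bw\in\R^M$, put
\[
\bL(\bw)=\sum_{i<j}w_{ij}(\bm e_i-\bm e_j)(\bm e_i-\bm e_j)^\top
\]
and $\bA(\bw)=\beta\bI-\gamma\bL(\bw)$, where $\beta\in(0,1)$ and
$\gamma>0$. The admissible weights form a compact convex set $\calW$ on
which $\norm{\bA(\bw)}\le\bar a<1$. The matrix $\bXi(\bx)$ is defined by
$\bXi(\bx)\bw=\gamma\bL(\bw)\bx$. Since
$[\bXi(\bx)^\top\bs]_{ij}=\gamma(x_i-x_j)(s_i-s_j)$, while
$(s_i-s_j)^2\le2\norm{\bs}^2$ and
$\sum_{i<j}(x_i-x_j)^2\le N\norm{\bx}^2$, we have
\begin{equation}
\norm{\bXi(\bx)}\le\gamma\sqrt{2N}\norm{\bx}.
\label{eq:Xi}
\end{equation}

Let $P_{\bw}(\bx,\cdot)$ be the law of $\bA(\bw)\bx+\br$, where $\br$ has
a centered density $\rho^\star(\cdot\mid\bx)$. The hidden chain $(\bx_t)$
has kernel $P_{\bw^\star}$, and the observation $\by_t$ has likelihood
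$g_t(\bx_t)$. In~\cite{peng2026} this likelihood is linear-Gaussian; we use
only that the normalizing constants below are positive. The exact update
of a law $\Gamma$ on state pairs, with second marginal $\Gamma^{(2)}$, is
\[
(\Phi^{\bw}_{t+1}\Gamma)(d\bx,d\bx')\propto
\Gamma^{(2)}(d\bx)P_{\bw}(\bx,d\bx')g_{t+1}(\bx').
\]
Write $\Phi^\star_t=\Phi^{\bw^\star}_t$ and
$\Phi^\star_{s,t}=\Phi^\star_t\circ\cdots\circ\Phi^\star_{s+1}$. The
posterior of $(\bx_{t-1},\bx_t)$ given $\by_{1:t}$ is
$\Gamma^\star_t=\Phi^\star_{0,t}\Gamma^\star_0$, and its second marginal
is the filter $\pi^\star_t$.

\subsection{One Stage of TopoScore-FAF}

Fix a noise level $\kappa>0$ and a closed convex set
$\calW_s\subseteq\calW$ containing $\bw_0$. With an independent
$\beps\sim\calN(\bzero,\bI)$, let $\bs_\kappa(\cdot\mid\bx)$ be the
gradient of the log-density of $\br+\kappa\beps$. Differentiating the
Gaussian convolution gives Tweedie's formula~\cite{efron2011},
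\begin{equation}
\kappa^2\bs_\kappa(\bu\mid\bx)
=\E[\br\mid\br+\kappa\beps=\bu,\ \bx]-\bu .
\label{eq:tweedie}
\end{equation}
The algorithm has access to an approximation $\widehat\bs_\kappa$.

Let $\calF_t$ contain $\by_{1:t}$ and everything computed up to and
including $\bw_t$. This includes an empirical pair measure
$\widehat\Gamma_t$ with current particles
$\bx_t^{(1)},\ldots,\bx_t^{(J)}$. Its exact update is the mixture
\[
\Phi^{\bw_t}_{t+1}\widehat\Gamma_t\propto
\sum_jC_j\,\delta_{\bx_t^{(j)}}\otimes q_j,
\]
where $C_j=(P_{\bw_t}g_{t+1})(\bx_t^{(j)})$ and
$q_j=g_{t+1}P_{\bw_t}(\bx_t^{(j)},\cdot)/C_j$. Using approximate weights
$\widehat C_j$ and proposals $\widehat q_j$, the algorithm takes
$\widehat\Gamma_{t+1}$ to be the empirical measure of $J$ independent
draws from
\[
Q_t\propto\sum_j\widehat C_j\,\delta_{\bx_t^{(j)}}\otimes\widehat q_j .
\]
Abbreviate $\bu_{\bw}=\bx'-\bA(\bw)\bx+\kappa\beps$. The gradient estimate
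$\widehat\bg_t$ is the average of
$-\bXi(\bx)^\top\widehat\bs_\kappa(\bu_{\bw_t}\mid\bx)$ over $J_g$
independent draws of $(\bx,\bx')\sim\widehat\Gamma_{t+1}$ and $\beps$, and
\[
\bw_{t+1}=\Proj_{\calW_s}[\bw_t-\eta\widehat\bg_t].
\]

The ideal gradient of a pair and its predictive mean are
\begin{align*}
\bpsi_{\bw}(\bx,\bx')
&=-\bXi(\bx)^\top\E_{\beps}\,\bs_\kappa(\bu_{\bw}\mid\bx),\\
\bh_t(\bw)&=(\pi^\star_t\otimes P_{\bw^\star})(\bpsi_{\bw}).
\end{align*}
As in the analysis of~\cite{peng2026}, the algorithm sees the states only
through the observations received so far. Thus $(\bx_t,\bx_{t+1})$ has law
$\pi^\star_t\otimes P_{\bw^\star}$ given $\calF_t$, and law
$\Gamma^\star_{t+1}$ given $\calF_t$ and $\by_{t+1}$. By the tower
property,
\begin{equation}
\E[\Gamma^\star_{t+1}(\bpsi_{\bw_t})\mid\calF_t]=\bh_t(\bw_t).
\label{eq:tower}
\end{equation}

\section{Closed-Loop Analysis}
\label{sec:closed}

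\subsection{Assumptions}

We restate Assumptions~4--7 of~\cite{peng2026}, together with the proposal
conditions that define its constant $\varepsilon_F$.

\begin{assumption}
\label{ass:compact}
Each $\rho=\rho^\star(\cdot\mid\bx)$ is supported in $\calB(\bzero,D)$ and
has Fisher information $\int\norm{\nabla\rho}^2/\rho\le\bar J<\infty$. All
true and particle states lie in $\calX=\calB(\bzero,R_x)$, where
$R_x=\max\{\norm{\bx_0},D/(1-\bar a)\}$.
\end{assumption}

As usual, and as in~\cite[Lemma~8]{peng2026}, $\nabla\rho$ is the weak
gradient on all of $\R^N$. Since $\bar aR_x+D\le R_x$, every $P_{\bw}$
with $\bw\in\calW$ preserves $\calX$. All pair measures below therefore
live on $\calX^2$.

\begin{assumption}
\label{ass:PE}
For some $\lambda_{\rm PE}>0$ and every $t$, almost surely
$\lambda_{\min}\big(\int\bx\bx^\top d\pi^\star_t\big)\ge\lambda_{\rm PE}$.
\end{assumption}

\begin{assumption}
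\label{ass:score}
For $\bw\in\calW_s$ and $\bx,\bx'\in\calX$,
\begin{align*}
\E_{\beps}\norm{\widehat\bs_\kappa(\bu_{\bw}\mid\bx)
-\bs_\kappa(\bu_{\bw}\mid\bx)}^2&\le\varepsilon_s^2,\\
\E_{\beps}\norm{\bXi(\bx)^\top
\widehat\bs_\kappa(\bu_{\bw}\mid\bx)}^2&\le\sigma_m^2 .
\end{align*}
At every step and for every $j$,
$|\widehat C_j/C_j-1|\le\varepsilon_C<1$ and
$\TV(\widehat q_j,q_j)\le\delta_q$.
\end{assumption}

Random pair measures are compared through
\[
\dd_t(\nu,\nu')=\sup_{\bm f}
\big(\E\norm{\nu(\bm f)-\nu'(\bm f)}^2\big)^{1/2},
\]
where $\bm f:\calX^2\to\R^M$ has norm at most one and is
$\calF_{t-1}$-measurable (deterministic if $t=0$).

\begin{assumption}
\label{ass:forget}
For some $C_0\ge1$ and $\varrho\in(0,1)$,
\[
\dd_t(\Phi^\star_{s,t}\nu,\Phi^\star_{s,t}\nu')
\le C_0\varrho^{t-s}\dd_s(\nu,\nu'),\qquad s\le t,
\]
on a class of random measures containing $\Gamma_0^\star$, the
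$\widehat\Gamma_s$, and their exact updates. For some constant
$\bar\lambda_g$ and all $t$,
$\norm{g_t}_\infty\le\bar\lambda_g
\inf_{\bx\in\calX}(P_{\bw^\star}g_t)(\bx)$.
\end{assumption}

Necessarily $\bar\lambda_g\ge1$. The constants of~\cite{peng2026} are
\begin{gather*}
G_\Xi=\gamma\sqrt{2N}R_x,\qquad
\bar\Psi=\frac{G_\Xi(D+2R_x+\kappa\sqrt N)}{\kappa^2},\\
L=G_\Xi^2/\kappa^2,\qquad C_L=\bar\lambda_gG_\Xi\bar J^{1/2},\\
\varepsilon_F=\frac1{\sqrt J}+\frac{2\varepsilon_C}{1-\varepsilon_C}
+2\delta_q,
\end{gather*}
and
\[
\mu=\begin{cases}
2\gamma^2\lambda_{\rm PE}(1-D^2/\kappa^2)/\kappa^2
&\text{(global regime)},\\
\gamma^2\lambda_{\rm PE}/(D^2+\kappa^2)&\text{(local regime)}.
\end{cases}
\]
In the global regime, $\kappa>D$ and $\calW_s=\calW$. In the local regime,
$\kappa>0$ is arbitrary and $\calW_s$ is the intersection of $\calW$ with
a ball of diameter $r_\kappa=\mu\kappa^6/(8D^3G_\Xi^3)$. Taking the trace
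in Assumption~\ref{ass:PE} gives $N\lambda_{\rm PE}\le R_x^2$, so in both
regimes
\begin{equation}
0<\mu\le2\gamma^2\lambda_{\rm PE}/\kappa^2\le L/N^2 .
\label{eq:muL}
\end{equation}
The proof of the theorem uses nothing else about $\mu$.

\subsection{Topology Sensitivity and Error Propagation}

Parts (b) and (c) of the first lemma take the place of the curvature
theory.

\begin{lemma}
\label{lem:shift}
Under Assumptions~\ref{ass:compact}--\ref{ass:forget}, the following hold
for $\bw\in\calW$ and $\bx\in\calX$.
\begin{enumerate}[label=\emph{(\alph*)},leftmargin=1.8em]
\item $2\TV(P_{\bw}(\bx,\cdot),P_{\bw^\star}(\bx,\cdot))
\le G_\Xi\bar J^{1/2}\norm{\bw-\bw^\star}$.
\item $\norm{\bpsi_{\bw}}\le\bar\Psi$ on $\calX^2$, and
$\norm{\bh_t(\bw)}\le\bar\Psi C_L\norm{\bw-\bw^\star}$.
\item $\bar\Psi C_L\ge3N^2\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=\rho^\star(\cdot\mid\bx)$. By Cauchy--Schwarz,
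$\int\norm{\nabla\rho}\le\bar J^{1/2}$. Integrating the gradient along
segments, after mollifying $\rho$ if necessary, gives
\begin{equation}
\int|\rho(\br-\bm\delta)-\rho(\br)|\,d\br
\le\bar J^{1/2}\norm{\bm\delta},\qquad\bm\delta\in\R^N.
\label{eq:shift}
\end{equation}

(a) The two laws differ by the translation $\bXi(\bx)(\bw-\bw^\star)$.
Apply~\eqref{eq:shift} and~\eqref{eq:Xi}.

(b) By~\eqref{eq:tweedie},
$\kappa^2\norm{\bs_\kappa(\bu\mid\bx)}\le D+\norm{\bu}$. Since
$\E_{\beps}\norm{\bu_{\bw}}\le2R_x+\kappa\sqrt N$ on $\calX^2$, the first
bound follows. If $\bx'\sim P_{\bw}(\bx,\cdot)$, then
$\bu_{\bw}=\br+\kappa\beps$, and the right side of~\eqref{eq:tweedie} at
$\bu_{\bw}$ has mean $\E\br-\E\br=\bzero$. Hence
$(\pi^\star_t\otimes P_{\bw})(\bpsi_{\bw})=\bzero$, so
\[
\bh_t(\bw)
=\big(\pi^\star_t\otimes(P_{\bw^\star}-P_{\bw})\big)(\bpsi_{\bw}).
\]
Now use (a) and $\bar\lambda_g\ge1$.

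(c) Take $\norm{\bm\delta}=2D$ in~\eqref{eq:shift}. The two supports share
at most one point, so the left side equals $2$ and $D\bar J^{1/2}\ge1$.
Because $R_x\ge D$ and $\bar\lambda_g\ge1$, we get
$\bar\Psi C_L\ge3LD\bar J^{1/2}\ge3L$. Conclude by~\eqref{eq:muL}.
\end{proof}

The topology and filtering errors are
\[
e_t=\big(\E\norm{\bw_t-\bw^\star}^2\big)^{1/2},\qquad
d_t=\dd_t(\widehat\Gamma_t,\Gamma^\star_t).
\]
Set $Z_0=C_0d_0$ and
\begin{equation}
Z_{t+1}=\varrho Z_t+C_0(\varepsilon_F+C_Le_t).
\label{eq:Z}
\end{equation}

\begin{lemma}
\label{lem:filter}
Under Assumptions~\ref{ass:compact}--\ref{ass:forget}, $d_t\le Z_t$ for
all $t$.
\end{lemma}

\begin{proof}
Finite measures $\nu,\nu'$ with masses $m,m'>0$ satisfy
\begin{equation}
\TV(\nu/m,\nu'/m')\le\TV(\nu,\nu')/\max\{m,m'\}.
\label{eq:normalize}
\end{equation}
Indeed, if $m\ge m'$, then
$\nu(E)/m-\nu'(E)/m'\le(\nu(E)-\nu'(E))/m$, and replacing $E$ by its
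complement changes the sign of the left side.

Applied to the weights $(C_j)$ and $(\widehat C_j)$,
\eqref{eq:normalize} shows that the mixing probabilities are within
$\varepsilon_C$ in total variation. Hence
\[
\TV(Q_t,\Phi^{\bw_t}_{t+1}\widehat\Gamma_t)\le\varepsilon_C+\delta_q .
\]
Next apply~\eqref{eq:normalize} to the unnormalized updates of
$\widehat\Gamma_t$ under $\bw_t$ and $\bw^\star$. Their distance is at
most $\norm{g_{t+1}}_\infty
\sup_{\bx\in\calX}\TV(P_{\bw_t}(\bx,\cdot),P_{\bw^\star}(\bx,\cdot))$,
because $g_{t+1}\ge0$, and the second has mass at least
$\norm{g_{t+1}}_\infty/\bar\lambda_g$. By Lemma~\ref{lem:shift}(a),
\[
\TV(\Phi^{\bw_t}_{t+1}\widehat\Gamma_t,\Phi^\star_{t+1}\widehat\Gamma_t)
\le\tfrac12C_L\norm{\bw_t-\bw^\star}.
\]
Independent sampling gives
$\dd_{t+1}(\widehat\Gamma_{t+1},Q_t)\le J^{-1/2}$. Since $\dd_{t+1}$ is at
most the $L^2$ norm of $2\TV$, the three estimates add up to
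\begin{equation}
\dd_{t+1}(\widehat\Gamma_{t+1},\Phi^\star_{t+1}\widehat\Gamma_t)
\le\varepsilon_F+C_Le_t .
\label{eq:local}
\end{equation}
Finally, join $\Gamma^\star_t$ to $\widehat\Gamma_t$ through the measures
$\Phi^\star_{s,t}\widehat\Gamma_s$, $s=0,\ldots,t$.
Assumption~\ref{ass:forget} and~\eqref{eq:local} yield
\[
d_t\le C_0\varrho^td_0
+C_0\sum_{s=1}^t\varrho^{t-s}(\varepsilon_F+C_Le_{s-1})=Z_t.\qedhere
\]
\end{proof}

\subsection{Main Closed-Loop Theorem}

\begin{theorem}[{\cite[Thm.~5]{peng2026}}]
\label{thm:closed}
Suppose that Assumptions~\ref{ass:compact}--\ref{ass:forget} are in force,
$\bw^\star\in\calW_s$, and $0<\eta\le\mu/L^2$. Put
\begin{gather*}
K=\frac{6\eta\bar\Psi^2}{\mu},\quad
c_1=\frac{2C_0^2C_L^2}{1-\varrho},\quad
c_2=\frac{2C_0^2\varepsilon_F^2}{1-\varrho},\\
\sigma_n^2=2\bar\Psi^2+\frac{\sigma_m^2}{J_g},\quad
c_e=\frac{6\eta G_\Xi^2\varepsilon_s^2}{\mu}+\eta^2\sigma_n^2,\\
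\bG=\begin{bmatrix}1-\frac{\eta\mu}2+Kc_1&K\varrho\\
c_1&\varrho\end{bmatrix}.
\end{gather*}
In either regime and for every $t$,
\begin{equation}
\begin{bmatrix}e_{t+1}^2\\Z_{t+1}^2\end{bmatrix}\preceq
\bG\begin{bmatrix}e_t^2\\Z_t^2\end{bmatrix}
+\begin{bmatrix}c_e+Kc_2\\c_2\end{bmatrix}.
\label{eq:rec}
\end{equation}
Under the further condition
\begin{equation}
2\sqrt6\,\bar\Psi C_0C_L<\mu(1-\varrho),
\label{eq:gain}
\end{equation}
$\bG$ has spectral radius below one, the number
\[
\widetilde\Delta=
\frac{\mu^2(1-\varrho)^2-24\bar\Psi^2C_0^2C_L^2}{2\mu(1-\varrho)}
\]
is positive, and
\begin{align}
\limsup_{t\to\infty}e_t^2&\le\frac1{\widetilde\Delta}
\Big[\frac{6(1-\varrho)G_\Xi^2}{\mu}\varepsilon_s^2
+(1-\varrho)\eta\sigma_n^2\nonumber\\
&\qquad+\frac{12\bar\Psi^2C_0^2}{\mu(1-\varrho)}\varepsilon_F^2\Big],
\label{eq:efloor}\\
\limsup_{t\to\infty}d_t^2&\le\frac{2C_0^2}{(1-\varrho)\widetilde\Delta}
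\Big[\frac\mu2\varepsilon_F^2\nonumber\\
&\qquad+C_L^2\Big(\frac{6G_\Xi^2}{\mu}\varepsilon_s^2
+\eta\sigma_n^2\Big)\Big].
\label{eq:dfloor}
\end{align}
Moreover, $e_t^2$ and $d_t^2\le Z_t^2$ exceed the respective right-hand
sides by at most geometrically decaying terms.
[Proved in Appendix~\ref{app:main}.]
\end{theorem}

\begin{remark}
The mechanism is the inequality $C_Le_t\le Z_{t+1}$, which is immediate
from~\eqref{eq:Z}. By Lemma~\ref{lem:shift}(b) and (c), both the $L^2$
norm of the mean gradient and the quantity $\mu e_t$ are then at most
$\bar\Psi Z_{t+1}$. The term $KZ_{t+1}^2$ absorbs them, whichever way the
gradient points. In particular, the proof works for every $\mu$
satisfying $0<\mu\le L/N^2$, every $\kappa>0$, and every closed convex
$\calW_s\subseteq\calW$ containing $\bw_0$ and $\bw^\star$.
\end{remark}

\subsection{The Size of the Loop Gain}

Nothing in this subsection is used to prove Theorem~\ref{thm:closed}.

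\begin{corollary}
\label{cor:void}
Under Assumptions~\ref{ass:compact}--\ref{ass:forget}, the left side
of~\eqref{eq:gain} is more than $6\sqrt6\,N^2$ times its right side. Thus
\eqref{eq:gain} never holds with the stated constants.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:shift}(c) with $C_0\ge1>1-\varrho$.
\end{proof}

It follows that the simulation-based constants used to plot the condition
in~\cite[Sec.~VII-H]{peng2026} must differ from those in the theorem. The
next result covers smaller constants, provided they are valid bounds. It
is the only place where curvature enters.

\begin{proposition}
\label{prop:sharp}
Under the hypotheses of Theorem~\ref{thm:closed}, in either regime,
\begin{equation}
\ip{\bw-\bw^\star}{\bh_t(\bw)}\ge\mu\norm{\bw-\bw^\star}^2,
\qquad\bw\in\calW_s .
\label{eq:mono}
\end{equation}
Consequently, the theorem remains true if $\bar\Psi$ is replaced by any
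positive bound on $\norm{\bpsi_{\bw}}$ over $\calW_s\times\calX^2$, and
$\varepsilon_F,C_L$ by any nonnegative numbers satisfying~\eqref{eq:local}
for all $t$. [Proved in Appendix~\ref{app:sharp}.]
\end{proposition}

\section{Limitations}

Two points limit what can be concluded. First, Corollary~\ref{cor:void}
concerns a sufficient condition. It does not show that the algorithm is
unstable, and it has no bearing on the identification and efficiency
results of~\cite{peng2026}. Second, we do not exhibit a model in which the
constants allowed by Proposition~\ref{prop:sharp}
satisfy~\eqref{eq:gain}. Unless $\calW_s=\{\bw^\star\}$,
inequality~\eqref{eq:mono} and the proof of Lemma~\ref{lem:shift}(b) force
$\mu\le\bar\Psi C_L$ whenever $C_L\norm{\bw-\bw^\star}$ bounds the left
side of Lemma~\ref{lem:shift}(a). A usable $C_L$ would have to express
that the observations make the posterior less sensitive to the graph than
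the transition is.

\section{Conclusion}

The closed-loop theorem for TopoScore-FAF follows from a translation bound,
the zero mean of a score, and a telescoping sum. Convexity of the smoothed
likelihood is unnecessary because the feedback term in the theorem always
dominates the contraction term. For the same reason, a stability
certificate of this form requires a finer estimate of the filter's
sensitivity to the graph.

\appendices

\section{Proof of Theorem~\ref{thm:closed}}
\label{app:main}

\begin{proof}
Write $\bDelta_t=\bw_t-\bw^\star$, $a=G_\Xi\varepsilon_s$,
$b=\bar\Psi Z_{t+1}$, and $\alpha=\eta\mu/2$. By~\eqref{eq:muL},
$\eta\mu\le\mu^2/L^2\le1$.

\emph{Step 1: one gradient step.} Condition on $\calF_t$, $\by_{t+1}$, and
$\widehat\Gamma_{t+1}$. By Assumption~\ref{ass:score} and~\eqref{eq:Xi},
$\widehat\bg_t$ has total variance at most $\sigma_m^2/J_g$, and its mean
$\bar\bg_t$ is within $a$ of $\widehat\Gamma_{t+1}(\bpsi_{\bw_t})$. Hence
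\[
\E\norm{\widehat\bg_t}^2\le(\bar\Psi+a)^2+\sigma_m^2/J_g
\le2a^2+\sigma_n^2 .
\]
Since $\bpsi_{\bw_t}/\bar\Psi$ is a test function for $\dd_{t+1}$,
Lemma~\ref{lem:filter} shows that $\bar\bg_t$ is within $a+b$ of
$\Gamma^\star_{t+1}(\bpsi_{\bw_t})$ in $L^2$. By~\eqref{eq:tower} and
Cauchy--Schwarz,
\[
\E\ip{\bDelta_t}{\widehat\bg_t}
\ge\E\ip{\bDelta_t}{\bh_t(\bw_t)}-e_t(a+b).
\]
Projection onto $\calW_s$ does not increase the distance to $\bw^\star$,
so expanding $\norm{\bDelta_t-\eta\widehat\bg_t}^2$ gives
\begin{multline}
e_{t+1}^2\le e_t^2-2\eta\,\E\ip{\bDelta_t}{\bh_t(\bw_t)}\\
+2\eta e_t(a+b)+2\eta^2a^2+\eta^2\sigma_n^2 .
\label{eq:step}
\end{multline}

\emph{Step 2: absorption.} By~\eqref{eq:Z}, $\bar\Psi C_Le_t\le b$.
Lemma~\ref{lem:shift}(b) and (c) therefore give
\[
|\E\ip{\bDelta_t}{\bh_t(\bw_t)}|\le e_tb,\qquad e_t\le b/\mu .
\]
Inserting these and $\eta\le1/\mu$ into~\eqref{eq:step}, we obtain
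\begin{align*}
&e_{t+1}^2-(1-\alpha)e_t^2-\eta^2\sigma_n^2\\
&\quad\le\alpha e_t^2+2\eta e_t(a+2b)+2\eta^2a^2\\
&\quad\le\frac\eta\mu\Big(2a^2+2ab+\frac92b^2\Big)
\le\frac{6\eta}\mu(a^2+b^2).
\end{align*}
In the notation of the theorem, this reads
\begin{equation}
e_{t+1}^2\le(1-\alpha)e_t^2+KZ_{t+1}^2+c_e .
\label{eq:erec}
\end{equation}
Convexity of the square, applied to~\eqref{eq:Z}, gives
\[
Z_{t+1}^2\le\varrho Z_t^2+\frac{C_0^2(\varepsilon_F+C_Le_t)^2}{1-\varrho}
\le\varrho Z_t^2+c_1e_t^2+c_2 .
\]
This is the second row of~\eqref{eq:rec}. Inserting it
into~\eqref{eq:erec} gives the first.

\emph{Step 3: limits.} Lemma~\ref{lem:shift}(c) rules
out~\eqref{eq:gain}, so the proof could end here. We nevertheless derive
the remaining claims directly from~\eqref{eq:rec}, so that they carry over
to other constants.

We have $\eta\widetilde\Delta=\alpha(1-\varrho)-Kc_1$,
and~\eqref{eq:gain} says that this is positive. Choose $z$ with
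$c_1/(1-\varrho)<z<\alpha/K$. Then $c_1+\varrho z<z$ and
$1-\alpha+K(c_1+\varrho z)<1$. The nonnegative matrix $\bG$ is thus a
strict contraction for the norm $\max\{|v_1|,|v_2|/z\}$, and its spectral
radius is below one. The fixed point $\bar\bv$ of the affine map
in~\eqref{eq:rec} solves $\alpha\bar v_1=K\bar v_2+c_e$ and
$(1-\varrho)\bar v_2=c_1\bar v_1+c_2$, so
\[
\bar v_1=\frac{(1-\varrho)c_e+Kc_2}{\eta\widetilde\Delta},\qquad
\bar v_2=\frac{c_1c_e+\alpha c_2}{\eta\widetilde\Delta}.
\]
These are the right sides of~\eqref{eq:efloor} and~\eqref{eq:dfloor}. With
$\bv_t=(e_t^2,Z_t^2)^\top$, induction gives
$\bv_t\preceq\bar\bv+\bG^t(\bv_0-\bar\bv)$. The last term decays
geometrically, and $d_t\le Z_t$ by Lemma~\ref{lem:filter}.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:sharp}

The argument is a one-dimensional form of the posterior-moment
computations in~\cite{bardet2015} and~\cite[Thm.~3]{peng2026}.

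\begin{proof}
Fix $\bx\in\calX$, put $\bDelta=\bw-\bw^\star$, and write
$\bXi(\bx)\bDelta=\tau\bn$ with $\tau\ge0$ and $\norm{\bn}=1$. Let
$\bU=\br+\kappa\beps$, $c=\mu/(2\gamma^2\lambda_{\rm PE})$, and
\[
f(\theta)=-\E\,\bn^\top\bs_\kappa(\bU+\theta\bn\mid\bx),
\]
so that $f(0)=0$. Moving $\bu$ by $\theta\bn$ tilts the law of $\br$ given
$\bU=\bu$ by $\exp(\theta\bn^\top\br/\kappa^2)$. The first two derivatives
of the tilted mean of $\bn^\top\br$ are $\kappa^{-2}$ times its variance
and $\kappa^{-4}$ times its third central moment. With
$V(\bu)=\Var(\bn^\top\br\mid\bU=\bu)$, \eqref{eq:tweedie} gives
\[
f'(\theta)=\frac1{\kappa^2}-\frac{\E V(\bU+\theta\bn)}{\kappa^4},\qquad
|f''|\le\frac{8D^3}{\kappa^6}.
\]

We claim that $f'\ge c$ on $[0,\tau]$. In the global regime this follows
from $V\le D^2$. In the local regime, compare the conditional mean with
the linear predictor having coefficient $k=D^2/(D^2+\kappa^2)$:
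\[
\E V(\bU)\le\E(\bn^\top\br-k\bn^\top\bU)^2
\le\frac{D^2\kappa^2}{D^2+\kappa^2}.
\]
Thus $f'(0)\ge1/(D^2+\kappa^2)=2c$. Since $\tau\le G_\Xi r_\kappa$ and
$G_\Xi^2\ge2\gamma^2\lambda_{\rm PE}$, we get
$f'\ge2c-\mu/G_\Xi^2\ge c$ on $[0,\tau]$, as claimed.

Under $P_{\bw^\star}(\bx,\cdot)$ we have $\bu_{\bw}=\bU+\tau\bn$, so the
mean of $\ip{\bDelta}{\bpsi_{\bw}(\bx,\cdot)}$ is
$\tau f(\tau)\ge c\norm{\bXi(\bx)\bDelta}^2$. Integrating against
$\pi^\star_t$ and using Assumption~\ref{ass:PE},
\[
\ip{\bDelta}{\bh_t(\bw)}
\ge c\gamma^2\lambda_{\rm PE}\norm{\bL(\bDelta)}_F^2
\ge\mu\norm{\bDelta}^2,
\]
because each entry of $-\bDelta$ occurs twice off the diagonal of
$\bL(\bDelta)$. This proves~\eqref{eq:mono}.

With the new constants, \eqref{eq:local} still yields $d_t\le Z_t$, and
Step~1 of Appendix~\ref{app:main} is unchanged. Inserting~\eqref{eq:mono}
and $2e_t(a+b)\le\mu e_t^2+2(a^2+b^2)/\mu$ into~\eqref{eq:step} gives
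\[
e_{t+1}^2\le(1-\eta\mu)e_t^2+\frac\eta\mu(4a^2+2b^2)+\eta^2\sigma_n^2 .
\]
This implies~\eqref{eq:erec}. The derivation of~\eqref{eq:rec} from it and
the direct argument in Step~3 then apply as written.
\end{proof}

\end{document}
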